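# Identification and estimation of heavy tails under dependent random right-truncation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The available estimators of the extreme value index for randomly right-truncated data assume that the truncation variable is independent of the variable of interest. We replace independence by an arbitrary and unknown extreme value copula, required to hold only above a threshold, and we leave both margins unspecified. We prove that the truncated data still determine the tail of interest, whichever of the two tails is heavier and with no smoothness assumption. We construct an estimator of the extreme value index that is strongly consistent over the whole model. Under an explicit nondegeneracy condition, the distribution function and the truncation probability are estimated at rate $\sqrt n$. As an application, we estimate the excess-of-loss reinsurance premium.

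## 1. Introduction

Let $(\mathbf X,\mathbf Y)$ be a pair of positive random variables with continuous marginal distribution functions (df's) $\mathbf F$ and $\mathbf G$. A copy of this pair is recorded only if $\mathbf X\le\mathbf Y$, an event of probability $p>0$. Given their number $n$, the recorded pairs $(X_i,Y_i)$ are independent copies of a pair $(X,Y)$ with margins $F$ and $G$. Its law, called the *observed law*, is described by
$$\pi(x,y):=\mathbf P(X\le x,\ Y>y),\qquad x\le y .$$
We write $\pi_n$ for the empirical version of $\pi$ and put $C(x):=\pi(x,x)$. Whenever $\gamma_1$ or $\gamma_2$ is mentioned, $\overline{\mathbf F}:=1-\mathbf F$ or $\overline{\mathbf G}:=1-\mathbf G$ is assumed regularly varying with negative index $-1/\gamma_1$ or $-1/\gamma_2$. The aim is to recover the tail of $\mathbf F$, and first of all $\gamma_1$.

If $\mathbf X$ and $\mathbf Y$ are independent, $F$ and $G$ have extreme value indices $\gamma=\gamma_1\gamma_2/(\gamma_1+\gamma_2)$ and $\gamma_2$. Gardes and Stupfler (2015) therefore estimated $\gamma_1$ by
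$$\widehat\gamma\,\widehat\gamma_2/(\widehat\gamma_2-\widehat\gamma),\tag{1.1}$$
where $\widehat\gamma$ and $\widehat\gamma_2$ are the Hill estimators of the two observed samples. Benchaira, Meraghni and Necir (2015) studied (1.1) with a common number $k$ of upper order statistics, by means of the tail copula $R$ of $(X,Y)$, and applied it to reinsurance. Estimators built on the product-limit estimator of Lynden-Bell (1971) were given by Worms and Worms (2016) and Benchaira, Meraghni and Necir (2016). A semiparametric version is due to Mancer, Necir and Benchaira (2021).

All these works assume independence, and the tail copula shows how much rests on that assumption. Under independence $R$ vanishes. If $\gamma_1<\gamma_2$, any amount of max-stable dependence makes $R$ nonzero and makes (1.1) inconsistent (Proposition 2.2). Such dependence is natural when $\mathbf X$ is a loss and $\mathbf Y$ is a limit set in view of the same exposure.

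We ask whether the tail of $\mathbf F$ can be recovered when the dependence is unknown. Put $a:=-\log\mathbf F$ and $b:=-\log\mathbf G$. A stable tail dependence function is a convex function $\ell$ on $[0,\infty)^2$, homogeneous of order one, with $\max(\xi,\eta)\le\ell(\xi,\eta)\le\xi+\eta$. We assume the following for some $x_0\ge0$.

**(A1)** For some stable tail dependence function $\ell$,
$$\mathbf P(\mathbf X\le x,\mathbf Y\le y)=\exp\{-\ell(a(x),b(y))\},\qquad x,y>x_0 .$$

**(A2)** On $(x_0,\infty)$, $\mathbf F$ is strictly increasing and $C>0$.

Condition (A1) is the threshold model of Ledford and Tawn (1996), with no parametric form for $\ell$ or for the margins. Condition (A2) ensures that large values can be recorded. The requirement $C>0$ holds for large $x_0$ if $\gamma_1<\gamma_2$. It also holds if $\mathbf Y$ is unbounded and $\ell(1,t)>1$ for all $t>0$.

The difficulty is already visible for the logistic function $\ell(\xi,\eta)=(\xi^r+\eta^r)^{1/r}$ with $r>1$. If $\gamma_1>\gamma_2$, then
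$$\pi(x,y)\sim(pr)^{-1}\,\overline{\mathbf F}(x)^{1-r}\,\overline{\mathbf G}(y)^r,\qquad y\ge x\to\infty .$$
The observed tails thus reveal only $(r-1)/\gamma_1$ and $r/\gamma_2$, and no combination of their indices gives $\gamma_1$. We prove that $\gamma_1$ is nevertheless identified, for every $\ell$.

The closest earlier work is in survival analysis. Chaieb, Rivest and Abdous (2006), Emura, Wang and Hung (2011) and Emura and Wang (2012) treat dependent truncation with unspecified margins and a parametric copula family. Ding (2012) gives identifiability conditions for such families. Under dependent censoring, identification fails in general (Tsiatis, 1975). Extreme value copulas are studied in that setting by Stupfler (2019) and Gueye, Helali and Wade (2026), and Tedesco (2026) identifies an Archimedean model with the help of an excluded covariate. To our knowledge, identification under truncation over the whole class of extreme value copulas is new.

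Section 2 states the main results, and Section 3 applies them to reinsurance. The proofs are in Section 4. They rely on two lemmas proved in the Appendix, the first of which solves the functional equation behind identification.

## 2. Main results

Put $g(t):=\ell(1,t)-1$. This function is convex, with right derivative $g'\in[0,1]$. It vanishes on an interval $[0,t_0]$ with $t_0\le1$, and it maps $(t_0,\infty)$ increasingly onto $(0,\infty)$. Define $K$ and $h$ on $(0,\infty)$ by
$$K(g(t)):=tg'(t)-g(t),\qquad h(g(t)):=\log t,\qquad t>t_0 .$$
Then $K$ is nondecreasing with values in $[0,1]$, and $h$ is concave with right derivative
$$h'(s)=1/(s+K(s)).\tag{2.1}$$
If $\ell=\max$ (complete dependence), then $K\equiv1$. Otherwise $K(0+)=t_0g'(t_0)<1$.

Let $\Phi_\ell(\phi,\psi):=\phi-\exp\{-\ell(-\log\phi,-\log\psi)\}$, $q:=\mathbf F/p$ and $s(x,y):=g(b(y)/a(x))\in[0,\infty]$. By (A1),
$$\pi(x,y)=p^{-1}\Phi_\ell(\mathbf F(x),\mathbf G(y))=q(x)\big(1-e^{-a(x)s(x,y)}\big),\qquad x_0<x\le y.\tag{2.2}$$
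We put $s^*(x):=s(x,x)$, which is positive by (A2), and $s^*:=\sup_{x>x_0}s^*(x)$. Some statements use a nondegeneracy condition.

**(A3)** $K$ is not constant on $(0,s^*)$. Equivalently, $g$ is not affine on $\{t:0<g(t)<s^*\}$.

This holds whenever $g$ is strictly convex, as in the logistic, Galambos and Hüsler–Reiss families.

**Theorem 2.1.** *Let two pairs satisfy (A1)–(A2) above $x_0$, with parameters $(p,\mathbf F,\mathbf G,\ell)$ and $(\tilde p,\widetilde{\mathbf F},\widetilde{\mathbf G},\tilde\ell)$, and have the same observed law. Then the following hold on $(x_0,\infty)$.*

*(i) If $\ell\ne\max$, then $\widetilde{\mathbf F}=\mathbf F$. If $\ell=\max$, then $1-\widetilde{\mathbf F}$ is a constant multiple of $1-\mathbf F$. In particular, $\gamma_1$ is always identified.*

*(ii) If $x_0=0$ or (A3) holds, then $\widetilde{\mathbf F}=\mathbf F$, $\tilde p=p$ and $\widetilde{\mathbf G}=\mathbf G^c$ for some $c>0$. If moreover $s^*=\infty$, which is the case when $\gamma_1<\gamma_2$, then $\widetilde{\mathbf G}=\mathbf G$ and $\tilde\ell=\ell$.*

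**Remark 2.1.** If the two thresholds differ, the theorem applies above the larger one. The exception in (i) is real when $x_0>0$: mixing in a continuous law carried by $\{y<x\le x_0\}$ preserves (A1) with $\ell=\max$, preserves the observed law, and rescales $\overline{\mathbf F}$.

Condition (A1) cannot be replaced by a domain of attraction condition, however fast the polynomial rate of convergence.

**Proposition 2.1.** *Take any observed law with continuous margins and $\overline G(y)=O(y^{-\delta})$, where $\delta>0$. For every $N>1$ and every $\gamma_1\ge N/\delta$, this law is produced by a pair whose first margin has index $\gamma_1$ and which satisfies, for all $\xi,\eta>0$,*
$$\mathbf P\big(\overline{\mathbf F}(\mathbf X)\le t\xi\ \text{ or }\ \overline{\mathbf G}(\mathbf Y)\le t\eta\big)=t\max(\xi,\eta)+O(t^N),\qquad t\downarrow0 .$$

We estimate by the minimum distance method (Wolfowitz, 1957). A *candidate* above $v$ is a quadruple $\tilde\theta=(\tilde p,\widetilde{\mathbf F},\widetilde{\mathbf G},\tilde\ell)$, where $\tilde p\in(0,1]$, the maps $\widetilde{\mathbf F},\widetilde{\mathbf G}:(v,\infty)\to[0,1]$ are nondecreasing, and $\tilde\ell$ is a stable tail dependence function. Put
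$$\pi_{\tilde\theta}(x,y):=\tilde p^{-1}\Phi_{\tilde\ell}(\widetilde{\mathbf F}(x),\widetilde{\mathbf G}(y)),$$
and let $\|\cdot\|_v$ be the supremum norm over $v<x\le y$. Let $\Theta_v$ be the set of candidates with $\widetilde{\mathbf F},\widetilde{\mathbf G}$ continuous and $\widetilde{\mathbf F}$ strictly increasing. For integers $w\ge2$, define
$$\mathcal S_n(v,w):=\{\tilde\theta\in\Theta_v:\ \tilde p>1/w,\ \|\pi_{\tilde\theta}-\pi_n\|_v<n^{-1/3}\},\qquad T_w(\tilde\theta):=\frac{\widetilde{\mathbf F}(4w)-\widetilde{\mathbf F}(2w)}{\widetilde{\mathbf F}(8w)-\widetilde{\mathbf F}(4w)} .$$
The ratio $T_w$ is in the spirit of Pickands (1975). Let $\widehat w$ be the largest $w\le n$ such that $\mathcal S_n(w,w)$ is nonempty and $T_w$ varies by at most $1/w$ over it. Let $\widehat T$ be the infimum of $T_{\widehat w}$ over $\mathcal S_n(\widehat w,\widehat w)$, and put
$$\widehat\gamma_1:=\log2/\log\widehat T .$$
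An estimator is set to $1$ whenever its definition is void.

**Theorem 2.2.** *Assume (A1)–(A2) for some unknown $x_0$, and let $\overline{\mathbf F}$ be regularly varying with index $-1/\gamma_1$. Then $\widehat\gamma_1\to\gamma_1$ almost surely.*

Regular variation of $\overline{\mathbf G}$ is not needed here. Next, for a given threshold $x_0$, let $\widehat\theta=(\widehat p,\widehat{\mathbf F},\widehat{\mathbf G},\widehat\ell)$ minimize, to within $1/n$,
$$\|\pi_{\tilde\theta}-\pi_n\|_{x_0}-n^{-1/4}\tilde p,\qquad\tilde\theta\in\Theta_{x_0}.\tag{2.3}$$
The space $\Theta_v$ is separable for uniform convergence of $(\tilde p,\widetilde{\mathbf F},\widetilde{\mathbf G},\Phi_{\tilde\ell})$, and the criteria are continuous. All our estimators can thus be defined measurably through a countable dense subset.

By Kiefer (1961), there are universal positive constants $c_1,c_2$ such that $D_n:=\|\pi_n-\pi\|_0$ satisfies
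$$\mathbf P(\sqrt nD_n>z)\le c_1e^{-c_2z^2},\qquad z>0.\tag{2.4}$$
For $\alpha\in(0,1)$, let $z_\alpha$ make the right-hand side at most $\alpha$.

**Theorem 2.3.** *Assume (A1)–(A3), and let $x_0<x_1<x_2<\infty$. Then*
$$|\widehat p-p|+\sup_{x_1\le x\le x_2}|\widehat{\mathbf F}(x)-\mathbf F(x)|=O_{\mathbf P}(n^{-1/2}).$$
*The same bound holds uniformly over the region*
$$\{\tilde\theta\in\Theta_{x_0}:\ \tilde p\ge\widehat p/2,\ \|\pi_{\tilde\theta}-\pi_n\|_{x_0}\le z_\alpha n^{-1/2}\},$$
*which contains the true parameter with probability at least $1-\alpha-o(1)$.*

**Remark 2.2.** Under independence, the $\sqrt n$ theory of the Lynden-Bell estimator requires $\int d\mathbf F/\overline{\mathbf G}<\infty$ (Woodroofe, 1985; Stute and Wang, 2008). This fails when $\gamma_1>\gamma_2$. Theorem 2.3 needs no comparison between the two tails.

We end with asymptotically normal estimators of $\gamma_1$, first for $\gamma_1<\gamma_2$. Let $k\to\infty$ with $k/n\to0$, and put
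$$\widehat R:=k^{-1}\#\{i:X_i>X_{n-k:n},\ Y_i>Y_{n-k:n}\}.$$
Let $\check\gamma_1$ be the Hill estimator $\widehat\gamma$ if $\widehat R>1/\log(n/k)$, and the ratio (1.1) otherwise.

**Proposition 2.2.** *Assume (A1) and $\gamma_1<\gamma_2$. Then $\check\gamma_1$ is consistent for every $\ell$. More precisely:*

*(i) If $\ell(\xi,\eta)=\xi+\eta$, then $R\equiv0$ and $\check\gamma_1$ equals (1.1) with probability tending to one.*

*(ii) For any other $\ell$, we have $R(1,1)>0$, the df $F$ has index $\gamma_1$, and (1.1) converges in probability to $\gamma_1\gamma_2/(\gamma_2-\gamma_1)$. With probability tending to one, $\check\gamma_1=\widehat\gamma$. Hence $\sqrt k(\check\gamma_1-\gamma_1)\overset{\mathcal D}{\to}\mathcal N(0,\gamma_1^2)$ if $F$ satisfies the second-order condition with a rate function $A$ such that $\sqrt kA(n/k)\to0$.*

For $\gamma_1>\gamma_2$, the information missing from the observed tails is supplied by Theorem 2.3. Fix $x_0<x_1<x_2$ and put
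$$\gamma_1(y):=\frac{\log2}{\log\{\pi(y,y)/\pi(y/2,y)\}}\cdot\frac{\log\big\{\mathbf F(x_1)\pi(x_2,y)/\big(\mathbf F(x_2)\pi(x_1,y)\big)\big\}}{\log\{a(x_1)/a(x_2)\}} .$$
Define $\widehat\gamma_1(y)$ by substituting $\pi_n$, $\widehat{\mathbf F}$ and $-\log\widehat{\mathbf F}$ for $\pi$, $\mathbf F$ and $a$.

**Corollary 2.1.** *Assume (A1)–(A2) and $\gamma_1>\gamma_2$. Let $g$ be regularly varying at zero with an unknown index $r>1$, as in the logistic and Galambos families. Then $\gamma_1(y)\to\gamma_1$ as $y\to\infty$. If $y_n\to\infty$ and $k_n:=n\pi(x_2,y_n)\to\infty$, then*
$$\sqrt{k_n}\big(\widehat\gamma_1(y_n)-\gamma_1(y_n)\big)\overset{\mathcal D}{\to}\mathcal N\Big(0,\frac{\gamma_1^2\,(1/P-1)}{(r-1)^2\log^2\{a(x_1)/a(x_2)\}}\Big),\qquad P:=\frac{\mathbf F(x_1)}{\mathbf F(x_2)}\Big(\frac{a(x_2)}{a(x_1)}\Big)^{r-1}.$$

## 3. Application: reinsurance premiums under dependent truncation

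For a retention level $u$, the net excess-of-loss premium is $\Pi(u):=\int_u^\infty\overline{\mathbf F}(x)\,dx$. Benchaira, Meraghni and Necir (2015) estimate it through (1.1). For $\gamma_1=0.6$ and $\gamma_2=1.4$, one of their simulation settings, Proposition 2.2 shows that any max-stable dependence sends (1.1) to $1.05$. A finite premium is then judged to be infinite.

To avoid this, define for $\tilde\theta\in\Theta_u$
$$\Pi_w(\tilde\theta):=\int_u^{u+w}\Big(1-\frac{\widetilde{\mathbf F}(x)}{\widetilde{\mathbf F}(u+w)}\Big)dx .$$
Take the largest $w\le n$ such that $\mathcal S_n(u,w)$ is nonempty and $\Pi_w$ varies by at most $1/w$ over it. Let $\widehat\Pi_n$ be the infimum of $\Pi_w$ over that set.

**Theorem 3.1.** *Assume (A1)–(A2), with $\ell\ne\max$ and $u\ge x_0$. Then $\widehat\Pi_n\to\Pi(u)$ almost surely, whether $\Pi(u)$ is finite or not. If (A3) holds and $x_0<u<u'<\infty$, then*
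$$\int_u^{u'}(1-\widehat{\mathbf F}(x))\,dx=\int_u^{u'}\overline{\mathbf F}(x)\,dx+O_{\mathbf P}(n^{-1/2}).$$

## 4. Proofs

A tilde or an index $m$ marks the objects $a,b,q,s,g,h,K$ attached to a candidate $\tilde\theta$ or $\theta_m$. We write $j:=1-K$, a nonincreasing function with values in $[0,1]$.

### 4.1. Proof of Theorem 2.1

We prove a statement for arbitrary candidates, since these arise later as limits.

**Proposition 4.1.** *Assume (A1)–(A2), and let $\tilde\theta$ be a candidate above $x_0$ with $\pi_{\tilde\theta}=\pi$.*

*(a) If $\ell=\max$, then $\tilde\ell=\max$ and $\tilde q-q$ is constant.*

*(b) If $\ell\ne\max$, then $\rho:=q/\tilde q$ is constant. It equals $1$ unless $K=0$ on $(0,s^*)$.*

*(c) Under (A3), $\tilde p=p$ and $\widetilde{\mathbf F}=\mathbf F$.*

*(d) If $\tilde p=p$ and $\widetilde{\mathbf F}=\mathbf F$, then $\tilde h-h$ is constant on $(0,s^*)$.*

*Proof.* We first derive a functional equation. Since $g(t)/t$ is nondecreasing, so is $\phi\mapsto\Phi_\ell(\phi,\psi)/\phi$. As copulas are nondecreasing in each argument, it follows that
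$$\Phi_\ell(\phi,\psi)(\phi'-\phi)\le\Phi_\ell(\phi',\psi)-\Phi_\ell(\phi,\psi)\le\phi'-\phi,\qquad0<\phi\le\phi'\le1 .$$
By (A2) and continuity, each $x>x_0$ admits $y>x$ such that $\pi(\cdot,y)$ is bounded away from zero near $x$. Apply these inequalities to both representations of $\pi(\cdot,y)$. They show that the increments of $q$ and $\tilde q$ are locally comparable, so $\tilde q$ is a locally bi-Lipschitz function of $q$. In particular $\widetilde{\mathbf F}$ is continuous and strictly increasing, with values in $(0,1)$.

Call $x$ *regular* if $\lambda:=d\tilde q/dq$ exists at $q(x)$, in which case $\lambda>0$. Let $x$ be regular and $0<s<s^*(x)$. Choose $y>x$ with $s(x,y)=s$. By (2.2), $\tilde s:=\tilde s(x,y)$ satisfies
$$e^{-\tilde a\tilde s}=1-\rho+\rho e^{-as},\tag{4.1}$$
where $a,\tilde a,\rho$ are evaluated at $x$. We have $0<\tilde s<\infty$, because $0<\pi(x,y)<C(x)\le\tilde q(x)$.

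The right derivative of $\Phi_\ell$ in its first argument is $1-e^{-as}j(s)$. Differentiating both representations of $\pi(\cdot,y)$ from the right with respect to $q$ gives
$$1-e^{-as}j(s)=\lambda\{1-e^{-\tilde a\tilde s}\,\tilde j(\tilde s)\},\qquad0<s<s^*(x).\tag{4.2}$$

*(a)* Here $j=0$, so $\tilde j(\tilde s)=(1-1/\lambda)e^{\tilde a\tilde s}$ for all small $\tilde s$. Since $\tilde j$ is nonnegative and nonincreasing, $\lambda=1$ and $\tilde j(0+)=0$. This holds at every regular point, which proves (a).

*(b)* At a regular point, $d\log\rho/dq=(1-\lambda\rho)/q$. Let $\mathcal E$ be the set of regular points with $\lambda\rho\ne1$. Each point of $\mathcal E$ is isolated in its level set of $\rho$. Hence every level set of $\rho$ meets $\mathcal E$ in a countable set.

Suppose that $\mathcal E$ is uncountable. Then, for some $\delta>0$, uncountably many $x\in\mathcal E$ have $\rho(x)\ne1$ and $s^*(x)>\delta$. Since $j(0+)>0$, we may choose a compact interval $J\subset(0,\delta)$ on which $j>0$. Lemma 5.1, applied to (4.1)–(4.2), gives constants $\eta\in(0,1]$ and $\tilde\eta\in[0,1]$ such that
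$$\eta=\lambda\rho\tilde\eta,\qquad1-\eta=\lambda(1-\tilde\eta)\tag{4.3}$$
at uncountably many points of $\mathcal E$. If $\eta=1$, then $\tilde\eta=1$ and $\lambda\rho=1$, which is excluded on $\mathcal E$. If $\eta<1$, then (4.3) determines $\lambda$ and $\rho$, so these points lie in one level set. This is also impossible. Thus $\mathcal E$ is countable, and $\log\rho$, being locally Lipschitz in $q$, is constant.

Every point is now regular, with $\lambda=1/\rho$. Suppose $\rho\ne1$. For any nondegenerate compact interval $J\subset(0,s^*)$, Lemma 5.1 applies to the nonempty open set $\{x:s^*(x)>\max J\}$. Then (4.3) forces $\eta=\tilde\eta=1$, so $j$ takes the value $1$ on $J$. By monotonicity, $j=1$ on $(0,s^*)$.

*(c)* By (b), $\rho=\lambda=1$. Hence $\tilde a=a+d$ with $d:=\log(p/\tilde p)$, and (4.2) reads
$$j(s)=\tilde j\Big(\frac{a(x)}{a(x)+d}\,s\Big),\qquad0<s<s^*(x).\tag{4.4}$$
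If $d\ne0$, the factor $a/(a+d)$ is continuous and strictly monotone in $x$. A small change of $s$ on the right-hand side can then be offset by a small change of $x$. So $j$ is locally constant on $(0,s^*)$, contrary to (A3). Hence $d=0$.

*(d)* Here (4.4) holds with $d=0$, and the claim follows from (2.1). ∎

For the two pairs of Theorem 2.1, both $\mathbf F$ and $\widetilde{\mathbf F}$ tend to $1$ at infinity. Statement (i) thus follows from (a) and (b).

For (ii), we first show that $\tilde p=p$ and $\widetilde{\mathbf F}=\mathbf F$. Under (A3) this is (c), so let $x_0=0$. If $\ell=\max$, letting $x\downarrow0$ in (a) gives $\tilde q=q$, and letting $x\to\infty$ gives $\tilde p=p$.

If $\ell\ne\max$, then $\tilde\ell\ne\max$ by (a), and $\rho=\tilde p/p$ by (i). Suppose $\rho\ne1$. Exchanging the pairs if necessary, we may take $\rho>1$. By (b), $tg'(t)=g(t)$ wherever $0<g(t)<s^*$. Hence $g(t)=c_0t$ there for some $c_0>0$, and $C=q(1-\mathbf G^{c_0})$. This contradicts $C\le\tilde q=q/\rho$ as $x\downarrow0$.

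It follows from (2.2) that $\tilde s(x,x)=s(x,x)$. By (d), $\tilde h=h+\log c$ on $(0,s^*)$ for some $c>0$, and also at $s^*$ if it is finite. Therefore $\tilde b=cb$. If $s^*=\infty$, then $c=1$, because $h(s)-\log s\to0$ at infinity for every $\ell$. In that case $\tilde h=h$ on $(0,\infty)$, so $\tilde\ell=\ell$. ∎

### 4.2. Proof of Proposition 2.1

Let $\mathbf P(Z>z)=z^{-1/\gamma_1}$ for $z\ge1$. Give $(\mathbf X,\mathbf Y)$ the equal mixture of the observed law and the law of $(Z,Z/2)$. The second component is never recorded, so the observed law is the prescribed one. Since $\overline F\le\overline G$ and $\delta\gamma_1>1$, we have $\overline{\mathbf F}(x)\sim x^{-1/\gamma_1}/2$. Moreover,
$$\mathbf P(\mathbf X>x\text{ or }\mathbf Y>y)-\max\{\overline{\mathbf F}(x),\overline{\mathbf G}(y)\}=\min\{\mathbf P(\mathbf X\le x,\mathbf Y>y),\mathbf P(\mathbf X>x,\mathbf Y\le y)\}.$$
One of the last two events is null for $(Z,Z/2)$. With $z:=\min(x,y)$, the right-hand side is therefore at most $\overline G(z)=O(z^{-\delta})$. For large $z$, the maximum on the left is at least $(2z)^{-1/\gamma_1}/2$. The claim follows from $\delta\gamma_1\ge N$. ∎

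### 4.3. Proof of Theorem 2.2

We use the following compactness property. Let $v\ge x_0$ and $\theta_m\in\Theta_v$, with $\inf_mp_m>0$ and $\|\pi_{\theta_m}-\pi\|_v\to0$. By the theorems of Helly and Arzelà–Ascoli, every subsequence has a further subsequence along which $p_m$ converges, $\mathbf F_m$ and $\mathbf G_m$ converge pointwise, and $\ell_m$ converges locally uniformly. Along it, $\Phi_{\ell_m}$ converges uniformly and $h_m$ converges pointwise. The limit is a candidate with $\pi_{\tilde\theta}=\pi$, to which Proposition 4.1 applies with threshold $v$.

By (2.4), almost surely $D_n<n^{-1/3}$ for all large $n$. The true parameter $\theta$ then lies in $\mathcal S_n(w,w)$ for every $w>\max(x_0,1/p)$. Fix such a $w$. By parts (a) and (b) of Proposition 4.1, any limit of elements of $\mathcal S_n(w,w)$, as $n\to\infty$, has $\widetilde{\mathbf F}=c\mathbf F+d$ for some $c>0$ and $d\in\mathbb R$. Since $T_w$ is invariant under such changes,
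$$\sup\{|T_w(\tilde\theta)-T_w(\theta)|:\tilde\theta\in\mathcal S_n(w,w)\}\to0 .$$
Hence $\widehat w\to\infty$, and eventually $|\widehat T-T_{\widehat w}(\theta)|\le1/\widehat w$. Finally, $T_w(\theta)\to2^{1/\gamma_1}$ by regular variation. ∎

### 4.4. Proof of Theorem 2.3

The main point is that identification is Lipschitz stable.

**Proposition 4.2.** *Assume (A1)–(A3). For every $p_0>0$ and every $[x_1,x_2]\subset(x_0,\infty)$, there is $L<\infty$ such that all $\tilde\theta\in\Theta_{x_0}$ with $\tilde p\ge p_0$ satisfy*
$$|\tilde p-p|+\sup_{[x_1,x_2]}|\widetilde{\mathbf F}-\mathbf F|\le L\,\|\pi_{\tilde\theta}-\pi\|_{x_0}.$$

*Proof.* The left-hand side is at most $2$, and it vanishes when the right-hand side does. It is therefore enough to take any sequence $\theta_m$ with $p_m\ge p_0$ and $0<\epsilon_m:=\|\pi_{\theta_m}-\pi\|_{x_0}\to0$, and to show that
$$\varpi_m:=\log(p_m/p)\qquad\text{and}\qquad\beta_m(x):=\log\{q_m(x)/q(x)\}$$
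are $O(\epsilon_m)$, locally uniformly in $x$. By compactness and Proposition 4.1(c), both tend to zero. The convergence of $\beta_m$ is locally uniform, since the $\mathbf F_m$ are monotone and $\mathbf F$ is continuous.

*Step 1: linearization.* Let $(x,y)$ range over a compact set on which $x_0<x\le y$ and $0<s<\infty$, where $s=s(x,y)$. We have $s=-a^{-1}\log(1-\pi/q)$ and $a_m-a=-(\beta_m+\varpi_m)$. Hence, uniformly,
$$s_m-s=a^{-1}\{s(\beta_m+\varpi_m)-(e^{as}-1)\beta_m\}+O(\epsilon_m+\beta_m^2+\varpi_m^2).$$
Write the slope of $h_m$ between $s$ and $s_m$ as $1/(s+\kappa_m)$, using $h_m'(s)$ if $s_m=s$. By (2.1), $-|s_m-s|\le\kappa_m\le1+|s_m-s|$.

If $s<s^*$ and $K$ is continuous at $s$, then $\kappa_m\to K(s)$. Indeed, the $h_m$ are concave, and by Proposition 4.1(d) each of their subsequential limits has derivative $h'(s)$ at $s$.

Put $\Gamma_m:=h_m-h$. Subtracting $h(s)=\log(b/a)$ from $h_m(s_m)=\log(b_m/a_m)$ gives, uniformly,
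$$\Gamma_m(s)-\log\frac{b_m(y)}{b(y)}=\frac{(e^{as}-1+\kappa_m)\beta_m(x)+\kappa_m\varpi_m}{a\,(s+\kappa_m)}+O(\epsilon_m)+o\big(|\beta_m(x)|+|\varpi_m|\big).\tag{4.5}$$

*Step 2: elimination of the two unknown functions on the left of (4.5).* By (A3), the measure $dg'$ has a support point $t_*$ with $0<g(t_*)<s^*$. Choose an open interval $U\subset(x_0,\infty)$ and $\mu>1$ close to $1$ such that:

- $t_*/\mu>t_0$, and $b(x)/a(x)>\mu t_*$ for $x\in U$;
- the open interval $\mathcal A:=\{\alpha:\alpha\in a(U),\ \alpha/\mu\in a(U)\}$ is nonempty.

For $t\in(t_*/\mu,t_*)$ we have $g'(\mu t)>g'(t)$. Let $\mathcal T$ be the set of such $t$ for which $g$ is differentiable at $t$ and $\mu t$. Only countably many points are excluded. On $\mathcal T$, define
$$\chi_\alpha(t):=\frac{e^{\alpha g(t)}-1+K(g(t))}{tg'(t)},\qquad\chi^*_\alpha(t):=\frac{e^{\alpha g(\mu t)/\mu}-1+K(g(\mu t))}{tg'(\mu t)},\qquad\nu(t):=\frac{z(\mu t)-z(t)}{t},$$
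where $z(t):=t-g(t)/g'(t)$. Convexity gives $z(\mu t)\ge t-g(t)/g'(\mu t)>z(t)$, so $\nu>0$.

Let $x_\alpha$ be the solution of $a(x_\alpha)=\alpha$. For $\alpha\in\mathcal A$ and $t\in\mathcal T$, there is $y>x_{\alpha/\mu}>x_\alpha$ with $b(y)=\alpha t$. Then $s(x_\alpha,y)=g(t)$ and $s(x_{\alpha/\mu},y)=g(\mu t)<s^*$. Subtracting (4.5) at these two points removes $b_m$:
$$\Gamma_m(g(\mu t))-\Gamma_m(g(t))=\alpha^{-1}\{\chi^*_\alpha(t)\beta_m(x_{\alpha/\mu})-\chi_\alpha(t)\beta_m(x_\alpha)+\nu(t)\varpi_m\}+O(\epsilon_m)+o(\delta_m(\alpha)),$$
where $\delta_m(\alpha):=|\varpi_m|+|\beta_m(x_\alpha)|+|\beta_m(x_{\alpha/\mu})|$.

The left-hand side does not depend on $\alpha$. Subtracting this relation for two values $\alpha_1\ne\alpha_2$ therefore removes $\Gamma_m$:
$$\sum_{i=1}^2\frac{(-1)^i}{\alpha_i}\{\chi^*_{\alpha_i}(t)\beta_m(x_{\alpha_i/\mu})-\chi_{\alpha_i}(t)\beta_m(x_{\alpha_i})\}+\Big(\frac1{\alpha_2}-\frac1{\alpha_1}\Big)\nu(t)\varpi_m=O(\epsilon_m)+o(\delta_m),\tag{4.6}$$
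where $\delta_m:=\delta_m(\alpha_1)+\delta_m(\alpha_2)$.

Apply Lemma 5.2 twice. For all but countably many $\alpha_1\in\mathcal A$, it gives $\alpha_2\in\mathcal A$ such that $\nu,\chi_{\alpha_1},\chi^*_{\alpha_1},\chi_{\alpha_2},\chi^*_{\alpha_2}$ are linearly independent on $\mathcal T$. At five suitable points $t$, (4.6) is then an invertible linear system in its five unknowns. Thus $\delta_m=O(\epsilon_m)+o(\delta_m)$. We conclude that $\varpi_m=O(\epsilon_m)$, and that $\beta_m(x_\alpha)=O(\epsilon_m)$ for all but countably many $\alpha\in\mathcal A$.

*Step 3: uniformity.* For $N=1,2,\dots$, the sets
$$\{\alpha\in\mathcal A:|\beta_m(x_\alpha)|\le N\epsilon_m\text{ for all }m\}$$
are closed in $\mathcal A$, and they cover it up to a countable set. By Baire's theorem, one of them contains an interval. So $\beta_m=O(\epsilon_m)$ uniformly in a neighbourhood of some point $x_*$.

Let $0<\sigma<s^*(x_*)$, and choose $y>x_*$ with $s(x_*,y)=\sigma$. As $x$ varies near $x_*$, the value $s(x,y)$ covers a neighbourhood of $\sigma$, while the right-hand side of (4.5) is $O(\epsilon_m)$. Hence $\Gamma_m$ has oscillation $O(\epsilon_m)$ on a neighbourhood of $\sigma$.

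Now take any $x'>x_0$, and choose $y>x'$ with $0<s(x',y)<s^*(x_*)$. For $x$ in a fixed neighbourhood of $x'$, the left-hand side of (4.5) has oscillation $O(\epsilon_m)$. The right-hand side equals $c_m(x)\beta_m(x)+O(\epsilon_m)$, with $c_m$ bounded away from $0$ and $\infty$ for large $m$. So if $\beta_m=O(\epsilon_m)$ at one point of this neighbourhood, the bound holds uniformly on it. Since $(x_0,\infty)$ is connected, the bound extends from $x_*$ to every compact subinterval. ∎

We return to Theorem 2.3 and put $e_n:=\|\pi_{\widehat\theta}-\pi\|_{x_0}$. Comparing (2.3) at $\widehat\theta$ and at $\theta$ gives
$$0\le e_n\le2D_n+1/n+n^{-1/4}(\widehat p-p).$$
By (2.4), $e_n\to0$ in probability and $\mathbf P(\widehat p\ge p/2)\to1$. On the latter event, Proposition 4.2 yields $(1-Ln^{-1/4})e_n\le2D_n+1/n$. Hence $e_n=O_{\mathbf P}(n^{-1/2})$, and Proposition 4.2 gives the first claim.

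On the same event, every element of the confidence region has $\tilde p\ge p/4$ and $\|\pi_{\tilde\theta}-\pi\|_{x_0}\le z_\alpha n^{-1/2}+D_n$. This gives the uniform bound. The coverage follows from (2.4) and the consistency of $\widehat p$. ∎

### 4.5. Proof of Proposition 2.2

Put $\mathbf R(\xi,\eta):=\xi+\eta-\ell(\xi,\eta)$ and $\omega:=\lim_{t\to\infty}\mathbf R(1,t)\in[0,1]$. By homogeneity and monotonicity, $\mathbf R$ vanishes in case (i) and is positive on $(0,\infty)^2$ in case (ii). For $x,y>x_0$,
$$\mathbf P(\mathbf X>x,\mathbf Y>y)=\overline{\mathbf F}(x)\overline{\mathbf G}(y)+\mathbf F(x)\mathbf G(y)\big(e^{\mathbf R(a(x),b(y))}-1\big).\tag{4.7}$$
In both cases $p\overline G(y)=\overline{\mathbf G}(y)+O(\overline{\mathbf F}(y))\sim\overline{\mathbf G}(y)$. For fixed $\xi,\eta>0$, define $x_t$ and $y_t$ by $\overline F(x_t)=t\xi$ and $\overline G(y_t)=t\eta$.

In case (i), $p\overline F(x)=\int_x^\infty\overline{\mathbf G}\,d\mathbf F$ for $x>x_0$. So $F$ has index $\gamma_1\gamma_2/(\gamma_1+\gamma_2)$, and (1.1) is consistent. By (4.7), $\mathbf P(X>x_t,Y>y_t)=O(t^{1+\delta})$ for some $\delta>0$. Thus $R\equiv0$.

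In case (ii), for every $M>1$,
$$\mathbf P(\mathbf X>x,\mathbf Y>Mx)-\overline{\mathbf F}(Mx)\le p\overline F(x)\le\mathbf P(\mathbf X>x,\mathbf Y>x).$$
Since $\gamma_1<\gamma_2$, both joint probabilities are asymptotic to $\omega\overline{\mathbf F}(x)$ by (4.7). Letting $M\to\infty$ gives $p\overline F\sim\omega\overline{\mathbf F}$. Hence $F$ has index $\gamma_1$, which gives the limit of (1.1). Next,
$$p\,\mathbf P(X>x_t,Y>y_t)=\mathbf P(\mathbf X>x_t,\mathbf Y>y_t)+O(\overline{\mathbf F}(y_t)),$$
and $\overline{\mathbf F}(y_t)=o(t)$. So (4.7) yields $R(\xi,\eta)=\mathbf R(\xi/\omega,\eta)>0$.

Let $N_n(c)$ count the indices $i$ for which both $\overline F(X_i)$ and $\overline G(Y_i)$ are below $ck/n$. With probability tending to one, $N_n(1/2)\le k\widehat R\le N_n(2)$. In case (i), Markov's inequality gives $\widehat R=O_{\mathbf P}((k/n)^\delta)$. In case (ii), $N_n(1/2)/k\to R(1,1)/2$ in probability. The rule defining $\check\gamma_1$ thus selects the stated estimator. The normal limit is that of Hill's estimator (de Haan and Ferreira, 2006, Theorem 3.2.5). ∎

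### 4.6. Proof of Corollary 2.1

Since $r>1$, the function $g$ is positive and not affine on any interval $(0,\delta)$, so (A3) holds. As $a\,g(b/a)\le b$, formula (2.2) gives
$$\pi(x,y)\sim q(x)a(x)\,g\big(b(y)/a(x)\big),\qquad y\to\infty,$$
uniformly in $x\in(x_0,y]$. Also $b(y)/a(y)\to0$, because $\gamma_1>\gamma_2$. Regular variation of $g$ and $a$ then yields
$$\frac{\pi(x_1,y)}{\pi(x_2,y)}\to P,\qquad\frac{\pi(y/2,y)}{\pi(y,y)}\to2^{-(r-1)/\gamma_1}.$$
Hence $\gamma_1(y)\to\gamma_1$. The first limit, applied to $x_2$ and an arbitrarily large second point, also shows that $\pi(x_2,y)=o(\pi(y,y))$.

Given their denominators, the empirical versions of these two ratios are binomial proportions. The logarithm of the first, centred and multiplied by $\sqrt{k_n}$, is asymptotically $\mathcal N(0,1/P-1)$. The error of the second is $o_{\mathbf P}(k_n^{-1/2})$. By Theorem 2.3 and $k_n=o(n)$, so are the errors of $\widehat{\mathbf F}(x_1)$ and $\widehat{\mathbf F}(x_2)$. The delta method completes the proof. ∎

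### 4.7. Proof of Theorem 3.1

Fix $w>1/p$. By Proposition 4.1(b), almost surely any limit of elements of $\mathcal S_n(u,w)$ has $\widetilde{\mathbf F}=c\mathbf F$ for some $c>0$. The functional $\Pi_w$ is invariant under this change, and it passes to the limit by bounded convergence. As in Section 4.3, the selected $w$ tends to infinity, and eventually $|\widehat\Pi_n-\Pi_w(\theta)|\le1/w$. By monotone convergence, $\Pi_w(\theta)\uparrow\Pi(u)$. The second claim follows from Theorem 2.3. ∎

## Concluding notes

Independence is not needed to recover a heavy tail from randomly truncated data. Max-stable dependence above a threshold is enough, even when its form is unknown, whereas a domain of attraction condition is not.

The results have limits. Theorem 2.2 gives no rate, and the constant in Theorem 2.3 depends on the underlying law. The general estimators are defined by infinite-dimensional optimization, and their computation and finite sample behaviour are not studied here.

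## 5. Appendix

For $\vartheta=(a,\tilde a,\rho,\lambda)\in(0,\infty)^4$, put
$$W_\vartheta(s):=1-\rho+\rho e^{-as},\qquad M_\vartheta(s):=-\tilde a^{-1}\log W_\vartheta(s).$$

**Lemma 5.1.** *Let $j,\tilde j:(0,\infty)\to[0,1]$ be monotone, and let $J\subset(0,\infty)$ be a nondegenerate compact interval. Let $E$ be an uncountable set of points $\vartheta$ with $\rho\ne1$, on which each of the coordinates $a$ and $\tilde a$ is one-to-one. Suppose that, for all $\vartheta\in E$ and $s\in J$, we have $W_\vartheta(s)>0$ and*
$$1-e^{-as}j(s)=\lambda\{1-W_\vartheta(s)\,\tilde j(M_\vartheta(s))\}.$$
*Then there are $\eta\in j(J)$ and $\tilde\eta\in[0,1]$ such that $\eta=\lambda\rho\tilde\eta$ and $1-\eta=\lambda(1-\tilde\eta)$ for uncountably many $\vartheta\in E$.*

*Proof.* We show that $j$ is analytic, and then that some analytic continuation of $\tilde j$ has uncountably many periods. Deriving smoothness from a functional equation, as in Step 1, is a classical device (see Járai, 2005).

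Write the equation as
$$j=A_\vartheta\cdot(\tilde j\circ M_\vartheta)+B_\vartheta,\qquad A_\vartheta(s):=\lambda e^{as}W_\vartheta(s),\quad B_\vartheta(s):=(1-\lambda)e^{as}.\tag{5.1}$$
Choose $\vartheta_0\in E$ such that each of its neighbourhoods contains uncountably many points of $E$. We may replace $E$ by its intersection with any such neighbourhood. In particular, we may assume that $\rho-1$ has constant sign on $E$. Functions written without a subscript are taken at $\vartheta_0$.

*Step 1: a differential equation.* Take $\vartheta_m\in E\setminus\{\vartheta_0\}$ tending to $\vartheta_0$, such that $(\vartheta_m-\vartheta_0)/|\vartheta_m-\vartheta_0|$ tends to a unit vector $\mathbf e=(e_1,e_2,e_3,e_4)$. Let $\varphi$ be a test function supported in the interior of $J$. The map
$$\vartheta\mapsto\int\varphi\,\{A_\vartheta\cdot(\tilde j\circ M_\vartheta)+B_\vartheta\}\,ds$$
is smooth near $\vartheta_0$, as the substitution $\sigma=M_\vartheta(s)$ shows. It is constant on $E$, so its derivative at $\vartheta_0$ in the direction $\mathbf e$ vanishes. With $f:=\tilde j\circ M$, this means that
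$$A\,\frac{\partial_{\mathbf e}M}{M'}\,f'+(\partial_{\mathbf e}A)f+\partial_{\mathbf e}B=0\tag{5.2}$$
in the sense of distributions. Here
$$M'=\frac{a\rho e^{-as}}{\tilde aW},\qquad\partial_{\mathbf e}M=-\frac{e_2}{\tilde a}M+\frac{e_1\rho se^{-as}+e_3(1-e^{-as})}{\tilde aW}.$$

We claim that $\partial_{\mathbf e}M\not\equiv0$. Since $\rho\ne1$, the entire function $W$ has zeros, all simple, and $M$ has logarithmic branch points there. So $\partial_{\mathbf e}M\equiv0$ would force $e_2=0$, and then $e_1=e_3=0$. Equation (5.2) would reduce to $Wf=1$ almost everywhere. This is impossible, because $0<W<1$ and $0\le f\le1$ on $J$.

Choose an open interval $J_1\subset J$ on which $\partial_{\mathbf e}M$ has no zero. On $J_1$, (5.2) is a nonsingular linear differential equation with analytic coefficients. Hence $f$ agrees almost everywhere with an analytic function, and everywhere because $f$ is monotone. So $j=Af+B$ is analytic on $J_1$, and $\tilde j$ is analytic on $M(J_1)$.

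*Step 2: continuation of $j$.* Let $Z\subset\mathbb C$ consist of the zeros of $W$ and the zeros of all analytic continuations of $\partial_{\mathbf e}M$. On a disc free of zeros of $W$, there are countably many such continuations, and none vanishes identically. Thus $Z$ is countable.

A solution of a nonsingular linear differential equation continues along every path along which the coefficients do. Hence $f$ and $j$ continue analytically along every path that starts in $J_1$ and avoids $Z$ after its starting point.

*Step 3: periodic continuations of $\tilde j$.* Fix $s_1\in J_1$ and put $\sigma_1:=M(s_1)$. After shrinking $E$, we have $s_\vartheta:=M_\vartheta^{-1}(\sigma_1)\in J_1$ for all $\vartheta\in E$. In this step and the next, $\pi$ denotes the usual constant. The point
$$\zeta_\vartheta:=-a^{-1}\big(\log|1-1/\rho|+i\pi\iota\big),\qquad\iota:=1\text{ if }\rho<1,\quad\iota:=2\text{ if }\rho>1,$$
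is a simple zero of $W_\vartheta$. Its imaginary part determines $a$, and hence $\vartheta$. After removing countably many points of $E$, we therefore have $\zeta_\vartheta\notin Z$.

Fix $\vartheta\in E$. There are uncountably many circular arcs from $s_\vartheta$ to $\zeta_\vartheta$, and they meet only at their endpoints. Choose one whose interior avoids $Z$ and the zeros of $W_\vartheta$. Along it, $j$ continues up to and including $\zeta_\vartheta$. The function $M_\vartheta$ continues, with nonzero derivative, up to but excluding $\zeta_\vartheta$. By (5.1), the identity
$$\tilde j\circ M_\vartheta=(j-B_\vartheta)/A_\vartheta\tag{5.3}$$
then continues the germ of $\tilde j$ at $\sigma_1$ along the image of the arc under $M_\vartheta$.

Near $\zeta_\vartheta$, the function $W_\vartheta$ is a local coordinate. The right-hand side of (5.3) can thus be written as $\Omega_\vartheta(W_\vartheta(s))$, with $\Omega_\vartheta$ holomorphic in a punctured disc around $0$. Since $W_\vartheta=e^{-\tilde aM_\vartheta}$, the germ of $\tilde j$ has the continuation
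$$\sigma\mapsto\Omega_\vartheta(e^{-\tilde a\sigma}).$$
This function is holomorphic on a half-plane $\operatorname{Re}\sigma>N_\vartheta-1$, for some integer $N_\vartheta$, and it has period $2\pi i/\tilde a$.

*Step 4: counting.* By the Poincaré–Volterra theorem, the analytic continuations of one germ produce at most countably many germs at any given point (see Forster, 1981, §23). Hence uncountably many $\vartheta\in E$ give the same integer $N$ and the same function on $\operatorname{Re}\sigma>N-1$. This function takes a single value at all the points $N+2\pi i/\tilde a$. There are uncountably many of these, so the function is constant. Therefore $\tilde j$ equals a constant $\tilde\eta$ near $\sigma_1$.

For $s$ near $s_1$ and $\vartheta\in E$ near $\vartheta_0$, equation (5.1) now reads
$$j(s)=\lambda\rho\tilde\eta+\{1-\lambda+\lambda(1-\rho)\tilde\eta\}\,e^{as}.$$
Comparing two different values of $a$ shows that the coefficient of $e^{as}$ vanishes. So $\eta:=j(s_1)$ satisfies $\eta=\lambda\rho\tilde\eta$ and $1-\eta=\lambda(1-\tilde\eta)$. ∎

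**Lemma 5.2.** *In the notation of Section 4.4, let $V$ be a finite-dimensional space of real functions on $\mathcal T$. For all but countably many $\alpha>0$, the functions $\chi_\alpha$ and $\chi^*_\alpha$ are linearly independent modulo $V$.*

*Proof.* The function $D(t):=g(\mu t)/\mu-g(t)$ has right derivative $g'(\mu t)-g'(t)>0$ on $(t_*/\mu,t_*)$, so it is strictly increasing there.

Take two disjoint subsets of $\mathcal T$, each with $\dim V+1$ points. For $i=1,2$, some nonzero linear combination $\Lambda_i$ of evaluations at the points of the $i$-th subset annihilates $V$. Let $t_i$ be the largest point with a nonzero coefficient, so that $t_1\ne t_2$. As $\alpha\to\infty$,
$$\Lambda_i\chi_\alpha\sim c_ie^{\alpha g(t_i)},\qquad\Lambda_i\chi^*_\alpha\sim c_i^*e^{\alpha\{g(t_i)+D(t_i)\}},$$
with $c_i,c_i^*\ne0$. Since $D(t_1)\ne D(t_2)$, the two products in
$$(\Lambda_1\chi_\alpha)(\Lambda_2\chi^*_\alpha)-(\Lambda_2\chi_\alpha)(\Lambda_1\chi^*_\alpha)$$
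grow at different exponential rates. This determinant is therefore a nonzero entire function of $\alpha$, and it has countably many zeros. At any other $\alpha$, no nontrivial combination of $\chi_\alpha$ and $\chi^*_\alpha$ lies in $V$. ∎
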